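# A threshold at half of the moments for time inconsistent policies of stationary distributionally robust inventory models

Claude

*Autonomous unpublished manuscript*

Shapiro and Xin showed that inventory models defined by $n$ moment constraints can have many time inconsistent optimal policies. We determine how much moment information this freedom can replace. The model is stationary, has no ordering cost, and has demand in a compact interval bounded away from zero. Only the first $m<n$ moments are known, and the full moment vector ranges over a compact set of interior points of the moment space.

If $m>n/2$, or $(n,m)=(2,1)$, one policy comes within a constant of the optimal nested worst-case cost for every vector in the set and every horizon $T$. It can also be made exactly optimal for any one of these vectors whose optimal stock levels are interior. Time consistent policies, by contrast, can lose order $T$. The threshold is sharp: for the hardest sets, the smallest possible loss has order $\log T$ if $n=2m\ge4$, and order $\sqrt T$ if $m<n/2$.

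*Key words:* inventory model, time consistency, distributional robustness, moment constraints, lower bounds

---

## 1. Introduction

We study the inventory problem

$$
\min_{x_t\ge y_t}\ \mathcal R_\mu\Big[\sum_{t=1}^T\psi(x_t,D_t)\Big]\quad\text{s.t.}\quad y_{t+1}=x_t-D_t, \tag{1}
$$

where $\psi(x,d)=b[d-x]_++h[x-d]_+$ and $b,h>0$. Here $y_t$ and $x_t$ are the stock levels before and after ordering, and $D_t$ is the demand. The functional $\mathcal R_\mu$ is the nested worst-case expectation over demand laws with moments $\mu=(\mu_1,\dots,\mu_n)$. The case $n=2$, $T=1$ goes back to Scarf (1958).

Dynamic programming gives an optimal base-stock policy for (1), but other optimal policies may violate the dynamic programming equations. In robust models this was observed by Bertsimas, Iancu and Parrilo (2010) and Delage and Iancu (2015). Shapiro and Xin (2020) treated two-period models with any number of moment constraints. They showed that time inconsistent optimal policies exist when an optimal dual polynomial lies strictly above the cost at some demand value. Their policies spend this slack on a small unnecessary order. Xin and Goldberg (2021) study time inconsistency in a different, non-nested formulation.

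We ask how much the slack is worth when it is spent well. Can it pay for not knowing some of the moments that define the model? If the first $m$ moments are known, the answer for the model of Section 2 is as follows.

| Known moments | Smallest loss over $T$ periods, for the hardest families of moment vectors |
|---|---|
| $m>n/2$, or $(n,m)=(2,1)$ | bounded |
| $m=n/2$ and $n\ge4$ | order $\log T$ |
| $m<n/2$ | order $\sqrt T$ |

In the first case, an optimal policy for one model can be optimal up to a constant for a continuum of other models. This holds even when their base-stock levels differ.

Our loss is the regret against the value of an unknown ambiguity set, a criterion studied by Kosoy (2024) and Appel and Kosoy (2025). For linear hypothesis classes, their general upper bounds have order $\sqrt T$ up to logarithms. In our model, order $\sqrt T$ already follows from online gradient descent (Zinkevich 2003, Huh and Rusmevichientong 2009). Wang and Si (2026) obtain a bounded transient loss in robust Markov decision processes, relative to the value of one known ambiguity set. To our knowledge, neither the bounded loss uniformly over unknown higher moments nor the threshold at $n/2$ has been established before.

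Several ideas in the proofs are borrowed. Financing deviations from a minimax strategy with the opponent's mistakes is the idea behind safe exploitation in Ganzfried and Sandholm (2015). Our first policy combines a multiplicative update of the type in Cesa-Bianchi, Mansour and Stoltz (2007) with the least-mean-squares analysis of Cesa-Bianchi, Long and Warmuth (1996). The square-root lower bound uses the usual two-point testing method. The logarithmic one treats regret as a Jensen gap, as in Abernethy et al. (2009).

Section 2 specifies the model, Section 3 states the results, and Section 4 concludes. Proofs and the classical facts they use are in Section 5.

## 2. Distributionally robust inventory model

Throughout, demand lies in $[\alpha,\beta]$ with $0<\alpha<\beta$, and $y_1\le\alpha$. We scale costs so that $b+h=1$. A policy $\pi$ is a sequence of Borel functions $x_t=x_t(d_1,\dots,d_{t-1})$ with $x_t\ge y_t$ for all demand realizations.

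The *moment space* is the set of vectors $\mu\in\mathbb R^n$ that are the first $n$ moments of a probability law on $[\alpha,\beta]$. For an interior point $\mu$, let $\mathfrak M(\mu)$ be the set of all such laws, and put
$$\rho_\mu[f]=\sup_{P\in\mathfrak M(\mu)}\mathbb E_P[f(D)].$$
The functional $\mathcal R_\mu$ applies $\rho_\mu$ successively to $D_T,\dots,D_1$. Write $R_T(\pi,\mu)$ for the resulting cost of $\pi$.

Call a demand process *$\mu$-admissible* if each conditional law of $D_t$ given the past lies in $\mathfrak M(\mu)$. By backward induction, $R_T(\pi,\mu)$ is the supremum of the expected total cost over these processes. Finitely supported conditional laws suffice, by the Richter–Rogosinski theorem.

Let
$$\vartheta(\mu)=\min_x\rho_\mu[\psi(x,\cdot)],$$
and let $X(\mu)\subset[\alpha,\beta]$ be the interval of minimizers. The optimal value of (1) is $T\vartheta(\mu)$, attained by any constant level in $X(\mu)$.

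**Definition 1.** Let $0\le m<n$. An *$m$-family* is a nonempty compact subset $\Theta$ of the interior of the moment space whose members have the same first $m$ moments. Its *minimax loss* is
$$L_T(\Theta)=\inf_\pi\ \sup_{\mu\in\Theta}\ \big[R_T(\pi,\mu)-T\vartheta(\mu)\big].$$

The policy may depend on $\Theta$, but it is compared with a decision maker who knows all $n$ moments.

### 2.1. Time consistent policies

An optimal policy is *time consistent* if, after every history, its continuation is optimal for the remaining nested problem. Such a policy cannot correct a wrong moment.

**Proposition 1.** *Let $\bar\mu,\mu\in\Theta$ satisfy $X(\bar\mu)\cap X(\mu)=\emptyset$. There is $c>0$ such that, for every $T$, every time consistent optimal policy $\pi$ for $\bar\mu$ satisfies*
$$R_T(\pi,\mu)\ge T\vartheta(\mu)+cT.$$

Even the last moment alone can move the optimal level. Fix the other moments and let $\mu_n$ approach either end of its range. The ambiguity set shrinks to a single law, and the two limiting laws have finite disjoint supports (Section 5.2). For all but finitely many $b$, their $b$-quantiles are unique and therefore different.

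### 2.2. The dual slack

Call $(x,p)$ a *pair* if $x\in[\alpha,\beta]$, $p$ is a polynomial of degree at most $n$, and the *slack*
$$u(d)=p(d)-\psi(x,d)$$
is nonnegative on $[\alpha,\beta]$. Pairs form a closed convex set. Write $\langle p,\mu\rangle$ for the common expectation of $p(D)$ under the laws in $\mathfrak M(\mu)$. Duality gives
$$\vartheta(\mu)=\min\{\langle p,\mu\rangle:(x,p)\text{ is a pair}\}. \tag{2}$$

For an optimal pair, the zeros of $u$ correspond to the active constraints in Shapiro and Xin (2020). Under any $P\in\mathfrak M(\mu)$, the level $x$ has expected cost $\vartheta(\mu)-\mathbb E_P[u(D)]$. Demand away from the zeros thus produces a saving that a policy can spend later.

## 3. How many moments can be left unknown

### 3.1. More than half of the moments are known

**Theorem 1.** *Let $\Theta$ be an $m$-family, where $m>n/2$ or $(n,m)=(2,1)$. There are a policy $\pi$ and a constant $C$, both independent of $T$, such that*
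$$R_T(\pi,\mu)\le T\vartheta(\mu)+C\qquad\text{for all }\mu\in\Theta,\ T\ge1.$$
*If $\bar\mu\in\Theta$ and $X(\bar\mu)\subset(\alpha,\beta)$, then $\pi$ can also be chosen exactly optimal for $\bar\mu$ at every horizon.*

By Proposition 1, this optimal policy is time inconsistent for large $T$ whenever some $\mu\in\Theta$ has $X(\mu)\cap X(\bar\mu)=\emptyset$.

The reason for the threshold is that an interior optimal level has at most $n/2+2$ active constraints. When $m>n/2$, a polynomial of degree $m$ can reproduce the stockout indicator on all of them. The mean of that polynomial is known, so it serves as a control variate. The remaining sampling noise arises away from the active constraints, where the slack pays for it. The policy learns the control variate and the stock level together.

**Example 1 (unknown variance).** For $(n,m)=(2,1)$ and $b>h$, there is a particularly simple policy. Let $\sigma^2$ be the variance, and put
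$$\omega=b-h,\qquad r=\frac{\sigma}{\sqrt{1-\omega^2}},\qquad \bar r=\min\Big\{\frac{\mu_1-\alpha}{1-\omega},\frac{\beta-\mu_1}{1+\omega}\Big\}.$$
For $0<r<\bar r$, Scarf's level is $x^*=\mu_1+\omega r$ and the value is $\sigma\sqrt{bh}$. Start from any $r_1\in[0,\bar r]$ and use
$$x_t=\mu_1+\omega r_t,\qquad r_{t+1}=\min\{\bar r,\ |D_t-x_t|\}.$$
This rule does not involve $\sigma$. It is feasible because $x_t\ge r_t$ implies $r_{t+1}\ge r_t-D_t$. For every level $x$ and every law with the given two moments, expanding the square gives
$$\mathbb E\Big[\psi(x,D)+\frac{(|D-x|-r)^2}{4r}\Big]=\sigma\sqrt{bh}+\frac{(x-x^*)^2}{4r}.$$
Since $|x_{t+1}-x^*|\le\big||D_t-x_t|-r\big|$, the resulting bounds telescope. The total loss is at most $(x_1-x^*)^2/(4r)$ at every horizon.

### 3.2. Fewer than half of the moments are known

**Theorem 2.** *Let $m<n/2$. Every $m$-family satisfies $L_T(\Theta)=O(\sqrt T)$. For every choice of $\alpha,\beta,b,h$ as in Section 2, there are an $m$-family $\Theta$ and $c>0$ such that $L_T(\Theta)\ge c\sqrt T$ for all $T\ge1$.*

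Here nature can move probability among the active constraints without changing any known moment. This changes the best stock level and leaves no slack. The decision maker must then estimate ordinary frequencies, and gradient descent has the best possible order.

### 3.3. Exactly half of the moments are known

**Theorem 3.** *Let $n=2m\ge4$. Every $m$-family satisfies $L_T(\Theta)=O(\log T)$. For every choice of $\alpha,\beta,b,h$ as in Section 2, there are an $m$-family $\Theta$ and $c>0$ such that $L_T(\Theta)\ge c\log T$ for all $T\ge2$.*

In this case there can be one active constraint more than a control variate can match. The probability on the extra point creates sampling noise. It also gives problem (2) curvature of at least the same order, which keeps the loss logarithmic. No uniqueness or continuity of the optimal level is assumed. For the lower bound, nature moves the demand atoms in each period to follow the decision maker's posterior mean, while keeping all $n$ conditional moments fixed.

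## 4. Conclusion

In the stationary model considered here, the slack behind time inconsistency can replace any number of the highest moments short of one half, at bounded total cost. For $n\ge3$, no larger number can be replaced at bounded cost in general. Our constants depend on the model and on $\Theta$, and the lower bounds concern suitably chosen families. We have not treated ordering costs, time-varying data, or the case $\alpha=0$.

## 5. Appendix

### 5.1. Proofs

Facts (M1)–(M4) are stated in Section 5.2. Positive constants $c,C$ may change from line to line but do not depend on $T$ or on the point of $\Theta$ under consideration. The norm of a polynomial is the Euclidean norm of its coefficients. We write $\Pi$ for Euclidean projection and $\mathbb E_t$ for expectation given $D_1,\dots,D_{t-1}$. Put
$$\chi_x(d)=b-\mathbf 1\{d\le x\},\qquad\text{so that}\qquad\psi(x,d)=(d-x)\chi_x(d).$$

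We use three observations repeatedly.

* Levels in $[\alpha,\beta]$ with $|x_{t+1}-x_t|\le\alpha$ form a feasible policy.
* A nonzero nonnegative polynomial $p$ of degree at most $n$ has $\langle p,\mu\rangle>0$ at each interior $\mu$. By compactness, $\langle p,\mu\rangle\ge c\|p\|$ on $\Theta$. Hence optimal pairs are uniformly bounded and $\vartheta$ is Lipschitz on $\Theta$.
* By the minimax theorem, there is a *least favorable* law $P\in\mathfrak M(\mu)$ with $\min_x\mathbb E_P\psi(x,D)=\vartheta(\mu)$. For any optimal pair $(x,p)$, this law is carried by the zeros of $u$, and $x$ is one of its $b$-quantiles. If $x$ is interior, then $u(x)>0$, since $u$ has a concave kink there. In that case $P[\alpha,x]=b$.

**Lemma 1.** *Let $(x,p)$ be a pair with $\alpha<x<\beta$. Its slack has at most $n+2$ zeros, counted with multiplicity. If $2m\ge n$ and there are more than $m+1$ distinct zeros, then $n=2m\ge4$, and they consist of simple zeros at $\alpha,\beta$ and $m$ interior double zeros.*

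*Proof.* On each side of $x$, the slack is a nonzero polynomial. Let $N_-,N_+\le n$ be its zero counts on the two sides. If either is at most one, their sum is at most $n+1$. Otherwise $p''\not\equiv0$, and Rolle's theorem gives
$$(N_--2)+(N_+-2)\le n-2.$$

Interior zeros have even multiplicity, so $m+2$ distinct zeros contribute at least $2m+2$. This forces $n=2m$ and the stated pattern. It also forces $N_\pm\ge2$, so each side contains an interior zero and $m\ge2$. □

The *Hermite data* of a function at a set of simple or double nodes are its values at all nodes and its derivatives at the double nodes.

**Lemma 2.** *Take nodes on both sides of $x$, none equal to $x$, with total multiplicity $k+2$. The Hermite data define a linear bijection from the span of $\chi_x$ and the polynomials of degree at most $k$ onto $\mathbb R^{k+2}$.*

*Proof.* Suppose that $q+\xi\chi_x$ has zero data. Rolle's theorem on the two sides gives $k$ zeros of $q'$, so $q$ is constant. Since $\chi_x$ takes different values on the two sides, $q=\xi=0$. The dimensions agree. □

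Call a pair *$K$-regular* if there is a set $A\subset[\alpha,\beta]$ of at most $m+1$ nodes, at distance at least $1/K$ from each other and from $x$, such that
$$u(d)\ge\operatorname{dist}(d,A)^2/K\qquad\text{on }[\alpha,\beta].$$

**Lemma 3.** *Let $\Theta$ be an $m$-family with $2m\ge n$. There is $K$ such that the following hold for every $\mu\in\Theta$.*

*(a) If $2m>n$ or $n=2$, and $X(\mu)\subset(\alpha,\beta)$, then $\mu$ has a $K$-regular optimal pair.*

*(b) If $n=2m$, there are an optimal pair $(x,p)$, a $K$-regular pair $(\tilde x,\tilde p)$ and $w\in[0,1]$ such that*
$$\langle\tilde p,\mu\rangle\le\vartheta(\mu)+w,\qquad w\big[\langle p,\mu'\rangle-\vartheta(\mu')\big]\le K|\mu'-\mu|^2\quad(\mu'\in\Theta). \tag{3}$$

*Proof.* The assertions become weaker as $K$ grows. It therefore suffices to show that every sequence $\mu^j$ in $\Theta$ has a subsequence on which they hold with a common $K$. We pass to subsequences freely.

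*Case 1: $X(\mu^j)\subset(\alpha,\beta)$ for all $j$.* Choose optimal pairs $(x_j,p_j)$ with slacks $u_j$, and least favorable laws $P_j$. We may assume that $(\mu^j,x_j,p_j,P_j)$ converges to $(\mu,x,p,P)$, weakly in the last entry. Then $(x,p)$ is a pair, and $P\in\mathfrak M(\mu)$ is carried by the zero set $Z$ of its slack $u$.

We first show that $x$ is interior. Suppose $x=\alpha$. If infinitely many $u_j$ had a zero in $(\alpha,x_j)$, tangency would give $p(\alpha)=0$ and $p'(\alpha)=-h$ in the limit, contradicting $p\ge0$. Thus $P_j\{\alpha\}=b$ for large $j$, and $\mathbb E_{P_j}\psi(\alpha,D)=\vartheta(\mu^j)$. Since $\psi(\alpha,\cdot)$ is affine on $[\alpha,\beta]$, this gives $\alpha\in X(\mu^j)$, a contradiction. The case $x=\beta$ is symmetric.

By (M2), $Z$ has index at least $n+1$. Lemma 1 then shows that each zero has multiplicity at most two. Choose disjoint closed intervals $U_a$, one for each $a\in Z$, that are neighborhoods of $a$ in $[\alpha,\beta]$ and avoid $x$. Choose them so that $u''>0$ on $U_a$ if $a$ is double, and $u'\ne0$ on $U_a$ if $a$ is a simple endpoint zero.

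For large $j$, these properties hold uniformly for $u_j$, and $u_j\ge c$ outside the intervals. Let $A_j$ consist of the minimizers of $u_j$ on the $U_a$. Then $A_j\to Z$ and
$$u_j\ge c\operatorname{dist}(\cdot,A_j)^2.$$
If $|Z|\le m+1$, the optimal pairs are uniformly regular. By Lemma 1, this proves (a). It also proves (b), with $w=0$, whenever $|Z|\le m+1$.

Otherwise $n=2m$, and both $Z$ and $A_j$ consist of the two endpoints and $m$ interior points. By (M2), $P$ charges every interior point of $Z$ and at least one endpoint, say $\alpha$. Thus, for large $j$, $P_j$ gives mass at least $c$ to each point of $A_j\setminus\{\beta\}$, and these points are zeros of $u_j$. Set $w=P_j\{\beta\}$.

Use $A_j$ as nodes, with the interior ones doubled. The bijections of Lemma 2, with $k=n$, converge to a bijection, so their inverses are uniformly bounded. For small $\xi$, the slack of $(x_j+\xi,p_j+q)$ equals
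$$u_j+q+\xi\chi_{x_j}\qquad\text{on each }U_a, \tag{4}$$
and $x_j+\xi$ remains a $b$-quantile of $P_j$.

Choose $(\xi,q)$ so that $q+\xi\chi_{x_j}$ has value $\varepsilon$ at $\beta$ and all other data zero. Here $\varepsilon\in(0,1]$ is small and independent of $j$. The slack changes by $O(\varepsilon)$, both uniformly on $[\alpha,\beta]$ and in $C^2$ on each $U_a$. It keeps its zero at $\alpha$ and its interior double zeros, and it is at least $\varepsilon$ on $U_\beta$. We obtain uniformly regular pairs $(\tilde x,\tilde p)$ with nodes $A_j\setminus\{\beta\}$. Integration against $P_j$ gives
$$\langle\tilde p,\mu^j\rangle=\vartheta(\mu^j)+\varepsilon w.$$

For the second inequality of (3), assume $w>0$. Then $u_j$ has zero Hermite data. Let $(x_j+\xi,p_j+q)$ be any pair within a small fixed distance of $(x_j,p_j)$, and let $v$ be its slack. Since $v$ is nonnegative and bounded in $C^2$ near the nodes, we have $v(a)^2\le Cv(a)$ at all nodes and $v'(a)^2\le Cv(a)$ at interior ones. By (4) and Lemma 2,
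$$\langle q,\mu^j\rangle=\mathbb E_{P_j}v(D)\ge cw\sum_{a\in A_j}v(a)\ge cw\|q\|^2.$$
By convexity and boundedness, the bound $\langle q,\mu^j\rangle\ge cw\|q\|^2$ extends, with a smaller $c$, to every pair that is optimal for some $\mu'\in\Theta$. For such a pair,
$$\langle p_j,\mu'\rangle-\vartheta(\mu')=-\langle q,\mu'\rangle\le\|q\|\,|\mu'-\mu^j|-cw\|q\|^2\le\frac{|\mu'-\mu^j|^2}{4cw}.$$

*Case 2: an endpoint, say $\alpha$, belongs to every $X(\mu^j)$.* Only (b) needs proof. Take the optimal pair $(\alpha,p)$ with $p(d)=b(d-\alpha)$.

By (M3), each interior $\mu$ is represented by a law on $\alpha$ and $m$ interior points. Let $\lambda(\mu)$ be its mass at $\alpha$. Let $Q_\mu$ be the polynomial of degree $m$ that vanishes at its interior points and has $Q_\mu(\alpha)=1$. Integration against this law shows that
$$\lambda(\mu)=\langle Q_\mu^2,\mu\rangle=\min\{\langle Q^2,\mu\rangle:\deg Q\le m,\ Q(\alpha)=1\}.$$
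Thus $\lambda$ is concave on the interior of the moment space, and hence Lipschitz on $\Theta$.

Along a subsequence the representing laws converge. By (M2), their $m$ interior points have distinct interior limits. For a small fixed $\varepsilon\in(0,1]$, put
$$\tilde x=\alpha+\varepsilon,\qquad\tilde p(d)=b(d-\tilde x)+\varepsilon Q_{\mu^j}(d)^2.$$
The slack is $\varepsilon Q_{\mu^j}(d)^2-[\tilde x-d]_+$, which is at least $(d-\alpha)/2$ on $[\alpha,\tilde x]$. These are therefore uniformly regular pairs, with nodes at $\alpha$ and the roots of $Q_{\mu^j}$. Their values are $\vartheta(\mu^j)+\varepsilon w$, where $w=\lambda(\mu^j)-b$. By (2), $w\ge0$.

If $\lambda(\mu')\ge b$, then $\alpha$ is a $b$-quantile of a law in $\mathfrak M(\mu')$, so $\vartheta(\mu')=\langle p,\mu'\rangle$. Otherwise $w\le C|\mu'-\mu^j|$. Since also $\langle p,\mu'\rangle-\vartheta(\mu')\le C|\mu'-\mu^j|$, (3) follows. □

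**Lemma 4.** *Let $n=2m\ge4$ and $\alpha<a_1<\dots<a_m<\beta$. There is a pair $(x,p)$, depending continuously on the $a_i$, with $a_1<x<a_2$. Its slack has simple zeros at $\alpha,\beta$, double zeros at the $a_i$, and no other zeros.*

*Proof.* Seek $q$ of degree at most $n$ and an affine function $l$ such that:

* $q-l$ vanishes at $\alpha$ and doubly at $a_1$;
* $q$ vanishes doubly at $a_2,\dots,a_m$ and vanishes at $\beta$.

These are $n+2$ homogeneous equations in $n+3$ unknowns. Every nonzero solution has $q''\not\equiv0$. Rolle's theorem gives one zero of $q''$ in $(\alpha,a_1)$ and $n-3$ zeros in $(a_2,\beta)$, so it has none in $[a_1,a_2]$. In particular, $q''(a_1)\ne0$ for every nonzero solution. The solution space is therefore a line, which varies continuously with the $a_i$.

Normalize so that $l'=-1$. Then $q$ is strictly convex on $[a_1,a_2]$, and its tangents $l$ and $0$ meet at some $x\in(a_1,a_2)$. Put $p(d)=q(d)+b(d-x)$. The function $u=q-\max\{l,0\}$ is positive on $(a_1,a_2)$. Any additional zero or higher multiplicity would give $q''$ more than $n-2$ zeros. Hence $u$ has exactly the stated zeros and never changes sign. □

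**Proof of Proposition 1.** Under $\bar\mu$, the nested cost of any $k$ remaining periods is at least $k\vartheta(\bar\mu)$. If $y_t\le\max X(\bar\mu)$, this bound is attained by the constant level $\max X(\bar\mu)$, and it is exceeded if $x_t\notin X(\bar\mu)$. By induction, a time consistent optimal policy has $x_t\in X(\bar\mu)$ after every history. Its nested cost under $\mu$ is consequently at least
$$T\min_{x\in X(\bar\mu)}\rho_\mu[\psi(x,\cdot)],$$
and this minimum exceeds $\vartheta(\mu)$. □

**Proof of Theorem 1.** Since $m\ge1$, the costs $b(\mu_1-\alpha)$ and $h(\beta-\mu_1)$ of the two endpoint levels are known. We may assume that the first is no larger than the second. Otherwise reflect $[\alpha,\beta]$ and exchange $b$ and $h$, which preserves the condition $|x_{t+1}-x_t|\le\alpha$. Thus, for each $\mu\in\Theta$, either $\alpha\in X(\mu)$ or $X(\mu)\subset(\alpha,\beta)$.

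In the latter case, take a $K$-regular optimal pair $(x^*,p)$ from Lemma 3, with slack $u$ and nodes $A$. Let $\ell^*$ be the Lagrange interpolant of $\mathbf 1\{\cdot\le x^*\}$ on $A$. Its degree is at most $m$, and its coefficients are uniformly bounded. Integration against a least favorable law gives $\langle\ell^*,\mu\rangle=b$. Regularity gives
$$\big(\mathbf 1\{d\le x^*\}-\ell^*(d)\big)^2\le Cu(d),\qquad u(d)+|d-x^*|\ge c. \tag{5}$$

*The policy.* Let $\mathcal L$ be the set of polynomials $\ell$ of degree at most $m$ with $\langle\ell,\mu\rangle=b$ and $\max_{[\alpha,\beta]}|\ell|\le B$. Take $B\ge1$ large enough to include every $\ell^*$. This nonempty compact convex set is the same for all $\mu\in\Theta$.

Put $\phi(d)=(1,d,\dots,d^m)$ and $\gamma=1/\max_{[\alpha,\beta]}|\phi|^2$. Start from $x_1\in(\alpha,\beta]$ and $\ell_1\in\mathcal L$, and define
$$
\begin{aligned}
g_t&=\mathbf 1\{D_t\le x_t\}-\ell_t(D_t),\\
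x_{t+1}&=\min\{\beta,\ x_t-\eta(x_t-\alpha)g_t\},\\
\ell_{t+1}&=\Pi_{\mathcal L}\big(\ell_t+\gamma g_t\phi(D_t)\big).
\end{aligned}
$$
Take $\eta>0$ with $\eta(B+1)\le\min\{1/2,\alpha/(\beta-\alpha)\}$. Then $x_t\in(\alpha,\beta]$ and the policy is feasible.

Fix a $\mu$-admissible process. We have $\mathbb E_tg_t=-\mathbb E_t\chi_{x_t}(D_t)$. We also use the identity
$$\psi(x,d)-\psi(z,d)=-(x-z)\chi_x(d)-|d-z|\,|\chi_x(d)-\chi_z(d)|. \tag{6}$$

*Endpoint case.* If $\alpha\in X(\mu)$, apply (6) with $z=\alpha$. Since $\eta(x_t-\alpha)g_t\le x_t-x_{t+1}$, the expected total loss is at most $(\beta-\alpha)/\eta$.

*Interior case.* Define
$$\Phi(x)=x-x^*-(x^*-\alpha)\log\frac{x-\alpha}{x^*-\alpha}\ge0.$$
This function increases to the right of $x^*$, so truncation at $\beta$ cannot increase it. Using $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, we get
$$\Phi(x_{t+1})-\Phi(x_t)\le-\eta(x_t-x^*)g_t+(\beta-\alpha)\eta^2g_t^2.$$
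Let $J_t=|D_t-x^*|\,|\chi_{x_t}(D_t)-\chi_{x^*}(D_t)|$. By (6) and $\mathbb E_t\psi(x^*,D_t)=\vartheta(\mu)-\mathbb E_tu(D_t)$,
$$\mathbb E\sum_t\psi(x_t,D_t)-T\vartheta(\mu)\le\frac{\Phi(x_1)}\eta+\eta(\beta-\alpha)\mathbb E\sum_tg_t^2-\mathbb E\sum_t\big[u(D_t)+J_t\big]. \tag{7}$$

Put $g_t^*=\mathbf 1\{D_t\le x_t\}-\ell^*(D_t)$. Then
$$(g_t^*)^2\le C_1\big[u(D_t)+J_t\big]$$
for a uniform constant $C_1$. This follows from the first part of (5) when $\chi_{x_t}(D_t)=\chi_{x^*}(D_t)$, and from the second part otherwise. Since projection is nonexpansive,
$$\|\ell_{t+1}-\ell^*\|^2-\|\ell_t-\ell^*\|^2\le2\gamma g_t(g_t^*-g_t)+\gamma g_t^2\le2\gamma(g_t^*)^2-\frac\gamma2g_t^2.$$
Consequently,
$$\sum_tg_t^2\le\frac2\gamma\|\ell_1-\ell^*\|^2+4C_1\sum_t\big[u(D_t)+J_t\big].$$
Choose $\eta$ so that also $4C_1\eta(\beta-\alpha)\le1$. The right side of (7) is then at most
$$\frac{\Phi(x_1)}\eta+\frac{2\eta(\beta-\alpha)}\gamma\|\ell_1-\ell^*\|^2.$$
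This is uniformly bounded over $\Theta$. It vanishes at $\bar\mu$ if we start from the $x^*$ and $\ell^*$ belonging to $\bar\mu$. □

**Proof of Theorem 2.** *Upper bound.* Use $x_1=\alpha$ and $x_{t+1}=\Pi_{[\alpha,\beta]}(x_t+\eta\chi_{x_t}(D_t))$, with $\eta=\alpha/\sqrt T$. This is feasible. For $z\in X(\mu)$, expanding $(x_{t+1}-z)^2$ and using (6) gives the standard bound
$$\sum_t[\psi(x_t,D_t)-\psi(z,D_t)]\le\frac{(\beta-\alpha)^2}{2\eta}+\frac{\eta T}2.$$

*Lower bound.* Let $k=\lceil n/2\rceil\ge m+1$. Choose $\alpha=a_0<a_1<\dots<a_k\le\beta$, with $a_k=\beta$ exactly when $n$ is odd. There is a polynomial $q$ of degree $n$, nonnegative on $[\alpha,\beta]$, that has $q(\alpha)=1$ and vanishes at $a_1,\dots,a_k$. For small $\varepsilon\in(0,a_1-\alpha)$,
$$\big(\alpha+\varepsilon,\ b(d-\alpha-\varepsilon)+\varepsilon q(d)\big)$$
is a pair whose slack vanishes at every $a_i$.

Let $P_0$ be a law with support $\{a_0,\dots,a_k\}$ and $P_0\{\alpha\}=b$. Let $\nu$ be the signed measure of the $k$th divided difference at these points, scaled so that $\nu\{\alpha\}=1$. It annihilates polynomials of degree at most $m$. For small $s_0$, the laws $P_s=P_0+s\nu$, $|s|\le s_0$, have masses bounded away from zero. Their support has index $n+1$, so their moment vectors $\mu(s)$ form an $m$-family by (M2).

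Put $F_s(x)=\mathbb E_{P_s}\psi(x,D)$. The pair above and the endpoint pair give
$$\vartheta(\mu(s))\le\min\{F_s(\alpha),F_s(\alpha+\varepsilon)\},\qquad F_s(\alpha+\varepsilon)=F_s(\alpha)+\varepsilon s.$$
Thus, for $s>0$,
$$\vartheta(\mu(s))+\vartheta(\mu(-s))\le2F_0(\alpha)-\varepsilon s.$$
On the other hand, $F_{\pm s}(x)\ge F_0(\alpha)\pm sW(x)$, where $W(x)=\int\psi(x,\cdot)\,d\nu$. The function $W$ is bounded on $\mathbb R$, because $\nu$ has total mass zero.

The relative entropy between $P_s$ and $P_{-s}$ is $O(s^2)$. By Pinsker's inequality, their $T$-fold products have total variation distance at most $Cs\sqrt T$. For any policy, the sum of its expected costs under these two product laws is therefore at least $2TF_0(\alpha)-Cs^2T^{3/2}$. It follows that
$$2L_T(\Theta)\ge sT(\varepsilon-Cs\sqrt T).$$
Take $s$ to be a sufficiently small multiple of $T^{-1/2}$. □

**Proof of Theorem 3, upper bound.** We may replace $\Theta$ by its convex hull. Choose the objects of Lemma 3(b), including the nodes, as Borel functions of $\mu$. This is possible by measurable selection, since their defining conditions are closed and the objects are bounded.

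The policy maintains an estimate $\hat\mu_t\in\Theta$ and a weight $N_t$, with $\hat\mu_1$ arbitrary and $N_1=1$. At $\hat\mu_t$, denote the optimal pair by $(z_t,p_t)$, the regular pair by $(\tilde z_t,\tilde p_t)$, and the number in (3) by $w_t$. Let $\tilde u_t$ and $A_t$ be the slack and nodes of the regular pair.

Put $\phi(d)=(d,\dots,d^n)$ and let $H_t$ be its componentwise Lagrange interpolant on $A_t$. Since $H_t$ has degree at most $m$, the statistic
$$Y_t=\phi(D_t)-H_t(D_t)+\langle H_t,\mu\rangle$$
can be computed from the known moments. Regularity gives $|\phi-H_t|^2\le C\tilde u_t$. Under a $\mu$-admissible process, therefore,
$$\mathbb E_tY_t=\mu,\qquad\mathbb E_t|Y_t-\mu|^2\le Cv_t,\qquad\text{where }v_t=\mathbb E_t\tilde u_t(D_t). \tag{8}$$

Fix $M\ge1$, to be chosen below. The constants $C$ will not depend on it. Define
$$s_t=w_t+\sqrt{M/N_t},\qquad\tau_t=\frac M{N_ts_t^2}\le1,\qquad\gamma_t=\frac1{N_ts_t}\le1,$$
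$$N_{t+1}=(1+\gamma_t)N_t,\qquad\hat\mu_{t+1}=\Pi_\Theta\Big(\frac{\hat\mu_t+\gamma_tY_t}{1+\gamma_t}\Big).$$
Let $(\bar z_t,\bar p_t)=(1-\tau_t)(z_t,p_t)+\tau_t(\tilde z_t,\tilde p_t)$. This is a pair with slack at least $\tau_t\tilde u_t$. With $k=\lceil(\beta-\alpha)/\alpha\rceil$ and $\bar z_i=\alpha$ for $i\le0$, use the levels
$$x_t=\frac1k\sum_{i=t-k+1}^t\bar z_i.$$
They change by at most $\alpha$ per period and are feasible.

Put $e_t=|\hat\mu_t-\mu|$ and $G_t=\langle\bar p_t,\mu\rangle-\vartheta(\mu)\ge0$. For $1\le i\le t$, we have $\mathbb E_t\psi(\bar z_i,D_t)\le\vartheta(\mu)+G_i$. When $i=t$, we may also subtract $\tau_tv_t$. Convexity gives
$$\mathbb E\sum_t\psi(x_t,D_t)-T\vartheta(\mu)\le C+\mathbb E\sum_tG_t-\frac1k\mathbb E\sum_t\tau_tv_t. \tag{9}$$

By (3), boundedness of the pairs and Lipschitz continuity of $\vartheta$,
$$G_t\le C\min\{e_t,e_t^2/w_t\}+\tau_t(w_t+Ce_t),$$
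where the minimum means $e_t$ if $w_t=0$. Either $w_t\ge s_t/2$ or $\tau_t\ge1/4$. Using $e_t\le s_t+e_t^2/s_t$ and $\tau_ts_t=M\gamma_t$, we obtain in both cases
$$G_t\le C\big(e_t^2/s_t+M\gamma_t\big). \tag{10}$$
By (8) and nonexpansiveness of projection,
$$\mathbb E_t[N_{t+1}e_{t+1}^2]\le\frac{N_t(e_t^2+C\gamma_t^2v_t)}{1+\gamma_t}\le N_te_t^2-\frac{e_t^2}{2s_t}+\frac CM\tau_tv_t. \tag{11}$$

Finally, $N_{t+1}\le N_t+\sqrt{N_t}$ implies $N_{T+1}\le(T+1)^2$. Hence
$$\sum_t\gamma_t\le2\log N_{T+1}\le4\log(T+1).$$
Sum (11) and substitute it and (10) into (9). The loss is at most
$$C+CM\log(T+1)+\Big(\frac CM-\frac1k\Big)\mathbb E\sum_t\tau_tv_t.$$
Taking $M\ge Ck$ proves the upper bound. □

**Proof of Theorem 3, lower bound.** *Step 1: a curve of moment vectors.* Choose $\alpha=a_0<a_1<\dots<a_{m+1}=\beta$ and positive probabilities $w_i$ with $w_0+w_1=b$. Let $x(0)$ be the level given by Lemma 4, and put $\chi=\chi_{x(0)}$. Let $V$ be the span of $\chi$ and the polynomials of degree at most $n$.

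We vary the weights and the interior atoms with a parameter $s$. Write $P_s=\sum_iw_i(s)\delta_{a_i(s)}$, and let $\nu_s$ be the signed measure of the $(m+1)$st divided difference at these atoms. Require that
$$\frac d{ds}\int f\,dP_s=\int f\,d\nu_s\quad(\deg f\le n),\qquad\frac d{ds}\int\chi\,dP_s=0. \tag{12}$$
For $f\in V$, the derivative on the left is
$$\sum_{i=0}^{m+1}w_i'f(a_i)+\sum_{i=1}^mw_ia_i'f'(a_i).$$
By Lemma 2, (12) determines $(w',a')$ as a smooth function of $(w,a)$. It therefore has a smooth solution for $|s|\le s_0$, with $s_0$ small. The total mass and the first $m$ moments are constant, and $w_0(s)+w_1(s)=b$. By (M2), the moment vectors $\mu(s)$ form an $m$-family.

At least one interior atom has $a_i'(0)\ne0$. Otherwise (12) would give $\sum_iw_i'(0)\delta_{a_i}=\nu_0$, because there are only $m+2\le n+1$ atoms. Then $\nu_0$ would annihilate $\chi$ as well as all polynomials of degree at most $m$. This contradicts Lemma 2 with $k=m$.

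Let $(x(s),p_s)$ be the pair of Lemma 4 for the atoms of $P_s$, with slack $u_s$. For small $s_0$ and all $s,z\in[-s_0,s_0]$, the level $x(z)$ is a $b$-quantile of $P_s$. Since $u_s$ vanishes on the support of $P_s$, it follows that $\vartheta(\mu(s))=\mathbb E_{P_s}\psi(x(z),D)$. The interior zeros of $u_z$ are exactly double, and one atom moves at nonzero speed. Thus, for some $c_1>0$,
$$\langle p_z,\mu(s)\rangle-\vartheta(\mu(s))=\mathbb E_{P_s}u_z(D)\ge c_1(s-z)^2. \tag{13}$$

*Step 2: laws that conceal $s$.* Define a linear functional $\Lambda_{s,z}$ on $V$ by $\Lambda_{s,z}(\chi)=0$ and
$$(s-z)^2\Lambda_{s,z}(f)=\int f\,d\big(P_s-P_z-(s-z)\nu_z\big)\qquad(\deg f\le n).$$
By (12) and Taylor's formula, it extends smoothly to $s=z$ and is bounded.

Writing $a_i=a_i(z)$, we represent it on $V$ by a signed measure
$$\Gamma_{s,z}=\sum_{i=0}^{m+1}\xi_i\delta_{a_i}+\sum_{i=1}^m\zeta_i\frac{\delta_{a_i+\varepsilon}-\delta_{a_i-\varepsilon}}{2\varepsilon}+\frac M\varepsilon\sum_{i=1}^m\big(\delta_{a_i+\varepsilon}+\delta_{a_i-\varepsilon}-2\delta_{a_i}\big).$$
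As functionals on $V$, the difference quotients tend to derivatives as $\varepsilon\to0$, and the last term has norm $O(M\varepsilon)$. By Lemma 2, for small $\varepsilon$ the coefficients $\xi_i,\zeta_i$ exist uniquely and are smooth in $(s,z)$. They are bounded in absolute value by $C_0(1+M\varepsilon)$, where $C_0$ is independent of $M$ and $\varepsilon$.

Take $M=2C_0$ and $\varepsilon\le1/M$. The masses of $\Gamma_{s,z}$ at $a_i\pm\varepsilon$ then lie between $M/(2\varepsilon)$ and $3M/(2\varepsilon)$. Since $u_z(a_i\pm\varepsilon)=O(\varepsilon^2)$, we can fix $\varepsilon$ so that $\int u_z\,d\Gamma_{s,z}\le c_1/2$.

Now shrink $s_0$ so that
$$Q_{s,z}=P_z+(s-z)\nu_z+(s-z)^2\Gamma_{s,z}$$
has mass bounded away from zero at each $a_i(z)$. Its other masses are nonnegative, so $Q_{s,z}\in\mathfrak M(\mu(s))$. For $\varepsilon$ and $s_0$ small, $\chi_{x(z)}=\chi$ on its support. By (13),
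$$\mathbb E_{Q_{s,z}}\psi(x(z),D)\ge\vartheta(\mu(s))+\frac{c_1}2(s-z)^2. \tag{14}$$

*Step 3: the demand process.* Draw $S$ uniformly from $[-s_0,s_0]$. Recursively put $\hat S_t=\mathbb E[S\mid D_1,\dots,D_{t-1}]$ and draw $D_t$ from $Q_{S,\hat S_t}$. Conditional on $S=s$, this process is $\mu(s)$-admissible.

Conditional only on past demand, the term $(S-\hat S_t)\nu_{\hat S_t}$ has mean zero. Both $P_z$ and $\Gamma_{s,z}$ annihilate $\chi$. Hence $x(\hat S_t)$ is a $b$-quantile of the conditional law of $D_t$, and no level has a smaller conditional expected cost. Averaging (14) gives
$$L_T(\Theta)\ge\frac{c_1}2\sum_{t=1}^T\mathbb E(S-\hat S_t)^2. \tag{15}$$

For fixed $z$, all the laws $Q_{s,z}$ are carried by one finite set. The square roots of their masses are uniformly Lipschitz in $s$. At the points $a_i\pm\varepsilon$, this holds because each square root is $|s-z|$ times a smooth positive function.

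The Hellinger affinity of $Q_{s,z}$ and $Q_{s+r,z}$ is therefore at least $1-Cr^2$. By iteration, the corresponding laws of the first $t-1$ demands have affinity at least $1-Ctr^2$. Take $r=c/\sqrt t\le s_0$, with $c$ so small that their total variation distance is at most $1/2$. Then
$$\mathbb E[(S-\hat S_t)^2\mid S=s]+\mathbb E[(S-\hat S_t)^2\mid S=s+r]\ge r^2/4.$$
Integration over $s\in[-s_0,0]$ gives $\mathbb E(S-\hat S_t)^2\ge c/t$. Substitution into (15) proves $L_T(\Theta)\ge c\log T$. □

### 5.2. The problem of moments

The *index* of a finite subset of $[\alpha,\beta]$ counts interior points twice and endpoints once. We use the following classical results. For (M1), see Shapiro (2001). For (M2)–(M4), see Karlin and Studden (1966, Chapter II) and Schmüdgen (2017, Chapter 10).

**(M1)** If $\mu$ is interior and $f$ is continuous, then $\rho_\mu[f]$ is the minimum of $\langle p,\mu\rangle$ over polynomials $p\ge f$ on $[\alpha,\beta]$ of degree at most $n$. The minimum is attained.

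**(M2)** A finitely supported law has an interior moment vector if and only if its support has index at least $n+1$.

**(M3)** If $n=2m$, every interior moment vector is represented by a law whose support consists of $\alpha$ and $m$ interior points. The same holds with $\beta$ in place of $\alpha$.

**(M4)** For an interior vector of $n-1$ moments, the smallest and largest feasible values of $\mu_n$ are each attained by a unique law. These two laws have finite disjoint supports.
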